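# Higher Order Minimaxity of M-estimators for a Normal Mean under Few Gross Errors: a Logarithmic Threshold and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel (2010b) finds the second order optimal M-estimator of location on thinned out gross error neighborhoods. We ask when such higher order optimality persists if *all* estimators compete. The model is a normal mean with known covariance, the gross errors are independent of the ideal observations, and the law of their number is known. Differences in maximal mean squared error (MSE) are measured in observations.

In dimension one, let the number of gross errors be deterministic or thinned binomial, with mean $\lambda=o(\sqrt n)$ bounded away from $0$. Huber's estimator with second order clipping then loses $(\frac43+o(1))\lambda^2/\log^2(n/\lambda^2)+o(1)$ observations against the minimax risk. This loss vanishes if and only if $\lambda=o(\log n)$.

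For fixed dimension $p$ and a fixed number $k$ of gross errors, we find the best member of a class of one-step M-estimators that modify only the tails. Its loss vanishes if and only if $k=1$ or $p\le2$. For $k\ge2$ the loss is of constant order if $p=3$. It is of order $\log\log n$ if $p\ge4$, where we determine it up to $O(1)$. The contaminations giving the minimax lower bounds are asymptotically undetectable by any test.

## 1 Motivation/introduction

Our starting point is the expansion of Ruckdeschel (2010a) for a location M-estimator $S_n$ with influence curve $\psi$ on thinned out neighborhoods of radius $r/\sqrt n$:
$$
\sup\, n\,\mathrm{MSE}(S_n)=r^2\sup|\psi|^2+\mathrm E\psi^2+\tfrac r{\sqrt n}A_1+\tfrac1nA_2+o(\tfrac1n).\tag{1.1}
$$
Ruckdeschel (2010b) uses it to examine whether first order efficiency implies second order efficiency (Pfanzagl 1979) under contamination. In the symmetric case Huber's scores stay optimal, with a lower clipping height. The improvement in (1.1) is $O(1/n)$, which is worth a bounded number of observations.

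That comparison is among M-estimators. It leaves open whether another kind of estimator saves many more observations. To decide this, one needs a lower bound for arbitrary estimators that is accurate to $o(n^{-2})$ in the MSE. We obtain such bounds for a normal mean and show where M-estimators cease to attain them. The table gives the number of observations lost, by Huber's estimator if $p=1$ and by a slightly redescending variant otherwise.

| dimension | gross errors | observations lost against the minimax risk |
|---|---|---|
| $p=1$ | mean number $\lambda_0\le\lambda=o(\sqrt n)$ | $(\frac43+o(1))\lambda^2/\log^2(n/\lambda^2)+o(1)$ |
| any fixed $p$ | $k=1$ | $o(1)$ |
| $p=2$ | fixed $k$ | $o(1)$ |
| $p=3$ | fixed $k\ge2$ | bounded away from $0$ and $\infty$ |
| fixed $p\ge4$ | fixed $k\ge2$ | $\frac{k(k-1)}p\{(p-3)\log\log n-2\log\log\log n\}+O(1)$ |

Whenever the loss does not vanish, we construct a better estimator.

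Estimation of a normal mean in the presence of a few spurious observations is an old problem. Anscombe (1960), Gebhardt (1964) and Guttman and Smith (1969) evaluate particular rules. Huber (1968) has an exact minimax theorem over all estimators, but for over- and undershooting probabilities. The MSE optimality in Rieder (1994, Sect. 5.5) is of first order and refers to asymptotically linear estimators. More recent work gives minimax rates (Chen, Gao and Ren 2018; Collier and Dalalyan 2017) or first order efficiency when there are few outliers (Minsker and Ndaoud 2021; Dalalyan and Minasyan 2022). These results do not resolve the MSE to a bounded number of observations.

Several ideas in the proofs are borrowed.

- Bounding risks through a score function goes back to Brown (1971), Port and Stone (1974) and Bickel (1983). Our risk formula rests on the identity of Stein (1981).
- In dimension one, our least favorable laws are smoothed versions of those of Huber (1968). We control mixtures by second moments, as in Ingster (1997).
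- For Gaussian problems, nonlinear improvements of linear minimax rules are due to Sacks and Strawderman (1982); see also Donoho (1994).
- Controlling sums over small subsets of the sample is familiar from high-dimensional robust estimation (Steinhardt, Charikar and Valiant 2018).

**Notation 1.1.** We write f-o and s-o for first and second order. Throughout, $Z\sim\mathcal N(0,I_p)$ has density $\varphi$, $\omega(x)=x/|x|$, and $\|\cdot\|_q$ is the $L_q$-norm. Limits refer to $n\to\infty$ with $p$ fixed.

**Organization of the paper.** Section 2 introduces the model and the estimators. Section 3 treats dimension one and Section 4 higher dimensions. Section 5 relates the results to the limits of detectability. All proofs are in Appendix A.

## 2 Setup

### 2.1 Normal location with gross errors

We observe $X_i=\theta+Y_i\in\mathbb R^p$, $i=1,\dots,n$, where
$$
Y_i=V_i\quad(i\notin J),\qquad Y_j=x_j\quad(j\in J),\qquad V_i\overset{\rm i.i.d.}\sim\mathcal N(0,I_p).
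$$
The set $J$ and the gross errors $x=(x_j)_{j\in J}$ are independent of the $V_i$. The neighborhood consists of all joint laws of $(J,x)$ for which $K=|J|$ has a given law of one of two types:

- **(F)** $K=k$ is deterministic.
- **(B)** $K$ is $\mathrm{Bin}(n,r/\sqrt n)$ conditioned on $K<n/2$.

Case (B) is the thinning of Ruckdeschel (2010a). Put $\lambda=\mathrm EK$ and $\mu=\mathrm EK^2$. Unless stated otherwise, $k$ and $r$ may depend on $n$. We always assume that, for some fixed $\lambda_0>0$,
$$
\lambda\ge\lambda_0,\qquad \lambda=o(\sqrt n).\tag{2.1}
$$
Define
$$
R_n(T)=\sup n^2\,\mathrm E|T-\theta|^2,\qquad R_n^*=\inf_TR_n(T),\qquad \Delta_n(T)=R_n(T)-R_n^* .
$$
The supremum is over $\theta$ and the neighborhood. The infimum is over all estimators.

One more ideal observation lowers the MSE of the sample mean by about $p/n^2$. Thus $\Delta_n(T)/p$ counts lost observations, as in Hodges and Lehmann (1970). We call it the *deficiency* of $T$.

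### 2.2 Estimators and a benchmark

Let $\psi_c(x)=x\min\{1,c/|x|\}$ and $f_c(x)=x-\psi_c(x)$. Define the clipping height $c=c_n$ and the benchmark $\rho_n$ by
$$
n\,\mathrm E(|Z|-c)_+=\mu c,\qquad
\rho_n=np+n\,\mathrm E(|Z|-c)_+^2+\mu c^2-(p-2)\lambda .\tag{2.2}
$$
We have $P(|Z|>c)\sim c^{p-2}e^{-c^2/2}/(2^{p/2-1}\Gamma(p/2))$. In case (F) with fixed $k$, this gives
$$
\rho_n=np+k^2\Big\{2\log\frac n{k^2}+(p-4)\log\log n+2-2\log\big(2\Gamma(\tfrac p2)\big)\Big\}-(p-2)k+o(1).\tag{2.3}
$$

Let $T_0$ be the M-estimator of Huber (1964) with clipping height $c$, applied to each coordinate. For a permutation invariant map $\Psi:(\mathbb R^p)^n\to\mathbb R^p$ put
$$
T[\Psi]=\bar X-\tfrac1n\Psi(X_1-T_0,\dots,X_n-T_0).
$$
The choice $\Psi(z)=\sum_i(z_i-\psi(z_i))$ gives the one-step M-estimator $T_0+\frac1n\sum_i\psi(X_i-T_0)$ with scores $\psi$. Let $S$ be the one with scores $\psi_c$. For $p=1$, $S=T_0$ is Huber's estimator itself.

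## 3 Higher order optimality in dimension one

**Theorem 3.1.** *Let $p=1$, and assume (F) or (B) together with (2.1). Then $R_n(S)=\rho_n+o\big(\lambda^2/\log^2(n/\lambda^2)\big)$, and*
$$
\Delta_n(S)=\Big(\frac43+o(1)\Big)\frac{\lambda^2}{\log^2(n/\lambda^2)}+o(1).\tag{3.1}
$$
*In particular, the deficiency of $S$ among all estimators tends to zero if and only if $\lambda=o(\log n)$.*

In case (B), the f-o and s-o optimal clipping heights $c_0$ and $c_1$ of Ruckdeschel (2010b) solve
$$
\mathrm E(|Z|-c_0)_+=r^2c_0,\qquad \mathrm E(|Z|-c_1)_+=r^2c_1\Big(1+\frac{r^2+1}{r^2+r\sqrt n}\Big).
$$
Let $S^{(0)}$ and $S^{(1)}$ be the corresponding Huber estimators.

**Corollary 3.2.** *Let $p=1$, and assume (B) and (2.1). Then $\Delta_n(S^{(1)})$ has the expansion (3.1). The expansion of $\Delta_n(S^{(0)})$ contains the additional term*
$$
d(\lambda)=2\lambda(\lambda+1)\log(1+1/\lambda)-2\lambda ,
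$$
*which is positive and tends to $1$ as $\lambda\to\infty$.*

So for $\lambda=o(\log n)$, **the s-o correction of the clipping height recovers everything that any estimator can recover**, up to $o(1)$ observations.

**Remark 3.3.**

(a) The improvement in (3.1) comes from a cubic polynomial in two tail statistics; see (A.9).

(b) In the lower bound, the gross errors are i.i.d. given a common random sign, and are drawn independently of $J$. The theorem therefore also holds if, as in Ruckdeschel (2010b), the contaminating variables must be independent of $J$.

## 4 Several dimensions

In this section we assume (F) with fixed $k\ge1$.

### 4.1 The best M-estimator

Let $\mathcal M$ be the class of sequences of one-step M-estimators whose scores $\psi_n$ satisfy the following conditions:

- $\psi_n$ is odd, with Lipschitz constant bounded in $n$;
- $\sup|\psi_n|=O(\log n)$;
- $\psi_n(x)=x$ for $|x|^2\le\frac32\log n$.

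Since $c^2\sim2\log n$, this class contains $S$. It also contains the estimator $\tilde S$ with the slightly redescending scores
$$
\tilde\psi(x)=x\min\{1,(c/|x|)^{1+1/c}\}.
$$

**Proposition 4.1.** *For fixed $p\ge2$ and $k\ge1$,*
$$
R_n(S)=\rho_n+2k(p-1)+o(1),\qquad R_n(\tilde S)=\rho_n+o(1).
$$
*Every sequence in $\mathcal M$ has $R_n\ge\rho_n-o(1)$.*

Thus for $p\ge2$, the Hampel-type estimator $S$ is already beaten within $\mathcal M$. A redescending score also occurs in the least informative spherical laws of Huber (1981, Ch. 8).

### 4.2 The critical dimension

**Theorem 4.2.** *Let $p\ge2$ and $k\ge1$ be fixed.*

*(a) If $k=1$ or $p=2$, then $R_n^*=\rho_n+o(1)$.*

*(b) If $k\ge2$ and $p=3$, then $0<\liminf(\rho_n-R_n^*)\le\limsup(\rho_n-R_n^*)<\infty$.*

*(c) If $k\ge2$ and $p\ge4$, then*
$$
R_n^*=\rho_n-k(k-1)\big\{(p-3)\log\log n-2\log\log\log n\big\}+O(1).
$$

Together with Theorem 3.1 and Proposition 4.1, this shows that **$\mathcal M$ contains an estimator of vanishing deficiency if and only if $k=1$ or $p\le2$.**

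**Remark 4.3.**

(a) A count explains the number three. The number of ideal observations outside the clipping sphere is of order $c^2$. To come within $O(1)$ of the maximal squared bias $k^2c^2$, the clipped gross errors must lie in one patch of bounded diameter. The number of such patches on the sphere is of order $c^{p-1}$. So for $p\le2$ each patch holds many ideal observations, among which the gross errors can hide. For $p\ge4$ most patches are empty, and a cluster stands out.

(b) Estimator (A.12), which attains the risk in (c), shrinks such clusters jointly.

(c) The iterated logarithms grow very slowly. We make no claim about the size of the gain at moderate $n$.

## 5 Ramifications: limits of detectability

Huber (1997) holds that robust procedures are needed above all against deviations that can hardly be detected. Following this idea, Ruckdeschel (2010b) seeks the most innocent looking point contamination that maximizes the risk of the optimal M-estimator. Our lower bounds provide contaminations that are nearly least favorable against every estimator and look innocent to every test. Let $P_0=\mathcal N(0,I_p)^{\otimes n}$.

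**Corollary 5.1.** *In each case of Theorems 3.1 and 4.2, the neighborhood contains laws $Q_n$ of $(Y_1,\dots,Y_n)$ with the following properties.*

*(i) The total variation distance between $Q_n$ and $P_0$ tends to $0$.*

*(ii) If $Q_n$ is disclosed to the statistician, the minimax risk decreases by at most $o(1+\lambda^2/\log^2(n/\lambda^2))$ in Theorem 3.1, by $o(1)$ in Theorem 4.2(a), and by $O(1)$ in Theorem 4.2(b) and (c).*

To this accuracy, the whole cost of robustness is caused by contaminations that no diagnostic can reveal, even if $\theta$ is known.

## Appendix A: Proofs

We take $\theta=0$ and write $f=f_c$. Expectation under $P_0$ is $\mathrm E_0$. Constants $C$ do not depend on $n$ or on the gross errors.

### A.1 Tail estimates and a moment bound

Let $m=nP(|Z|>c)$ and $u(x)=c(|x|-c)$. By (2.1), $c\to\infty$. On $(0,\infty)$, the density of $u(Z)$ is proportional to $(1+u/c^2)^{p-1}e^{-u-u^2/(2c^2)}$. It is therefore at most $C(m/n)e^{-u}$, and locally uniformly equivalent to $(m/n)e^{-u}$. With (2.2), this gives
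$$
m\sim\mu c^2,\qquad n\mathrm E|f(Z)|^2\sim2\mu,\qquad c^2\sim2\log\frac n{\lambda^2},\qquad \frac\lambda{\sqrt n}=o(c^{-q})\ \text{ for all }q.\tag{A.1}
$$
In both (F) and (B), $\|K\|_q=O(\lambda)$ and $\mu=\lambda^2(1+O(1/\lambda))$.

In the minimax lower bounds, $J$ is uniform given $K$. Then $P(\{1,\dots,j\}\subset J)=\pi_j(\lambda/n)^j$, where
$$
\pi_0=\pi_1=1,\qquad 0\le\pi_j\le2^j,\qquad \pi_j=1+O(1/\lambda)\quad(j\le4).\tag{A.2}
$$
For (B), this holds because the conditioning removes an exponentially small probability.

Call $h$ *$\tau$-small* if $\mathrm Eh(Z)=0$ and $n\mathrm E|h(Z)|^j\le C_j\tau^j$ for all $j\ge2$. By (A.1), a centered function is $1/c$-small if
$$
|h|\le C(\lambda c^2)^{-1}(1+u)^C\,1_{\{u>0\}}+C\lambda/n.\tag{A.3}
$$

**Lemma A.1.** *Let $\tau\le1$, and fix a bounded number of $\tau$-small functions $h_a$. Let $H$ be a linear combination of the products $\prod_{i\in A}h_{a(i)}(Y_i)$ with $|A|\ge j$, with coefficients bounded by $C^{|A|}$. Then under $P_0$, $\|H\|_q=O(\tau^j)$ for every $q$.*

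*Proof.* Expand $\mathrm E_0H^q$ for even $q$. The *type* of an index $i$ records in which of the $q$ factors it occurs, and with which labels. There are boundedly many types. A term vanishes unless each type $t$ that is present involves $s_t\ge2$ factors.

By Hölder's inequality, the terms with $N_t$ indices of type $t$ contribute at most $\prod_t(C\tau^{s_t})^{N_t}/N_t!$. Since $\sum_ts_tN_t\ge qj$, summation over $(N_t)$ gives $O(\tau^{qj})$. ∎

In particular, $W=\sum_if(Y_i)$ satisfies $\|W\|_q=O(\lambda)$ under $P_0$.

### A.2 A lower bound for all estimators

Let $Q$ be a law in the neighborhood with a locally Lipschitz density $L=dQ/dP_0$. Assume that $L$ and its gradient grow at most polynomially. Put
$$
D=\sum_i\nabla_i,\qquad \Lambda=DL/L,\qquad M=DL-WL .
$$

**Lemma A.2.** *The following bounds hold even if $Q$ is known.*

*(a) $R_n^*\ge\mathrm E_Q|\sum_iY_i|^2-\mathrm E_Q|\Lambda|^2$.*

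*(b) Suppose that $|x_j|>c$ almost surely and that $\mathrm E_Q|\Lambda|^{5/2}=O((\lambda c)^{5/2})$. Suppose also that $\|L-1\|_q=O(c^{-1/4})$ under $P_0$ for all $q$. Then*
$$
R_n^*\ge\rho_n-c^2\Big(\mu-\mathrm E\Big|\sum_{J}\omega(x_j)\Big|^2\Big)-\mathrm E_0\big(|M|^2/L;\ L\ge\tfrac12\big)-o(\lambda^2/c^4).
$$

*Proof.* (a) Let $\Sigma=\sum_iY_i$, and let $\mathcal D$ be the $\sigma$-field generated by the differences $Y_i-Y_1$. In a location family with finite second moments, the Pitman estimator is minimax for quadratic loss (Girshick and Savage 1951; Kiefer 1957). Its risk, multiplied by $n^2$, is $\mathrm E_Q|\Sigma|^2-\mathrm E_Q|\mathrm E_Q(\Sigma\mid\mathcal D)|^2$.

Under $P_0$, $\bar Y$ is independent of $\mathcal D$. Integration by parts in $\bar Y$ gives $\mathrm E_0\Sigma Lh=\mathrm E_0(DL)h$ for bounded $\mathcal D$-measurable $h$. Hence $\mathrm E_Q(\Sigma\mid\mathcal D)=\mathrm E_Q(\Lambda\mid\mathcal D)$, and Jensen's inequality proves (a).

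(b) Another integration by parts gives $\mathrm E_Q\langle\Lambda,W\rangle=\mathrm E_Q[\langle\Sigma,W\rangle-\sum_i\operatorname{div}f(Y_i)]$. So the bound in (a) equals
$$
\mathrm E_Q\Big|\sum_i\psi_c(Y_i)\Big|^2+2\,\mathrm E_Q\sum_i\operatorname{div}f(Y_i)-\mathrm E_Q|\Lambda-W|^2 .
$$
In the first two terms, each ideal observation contributes $\mathrm E|\psi_c(Z)|^2+2\mathrm E\operatorname{div}f(Z)=p+\mathrm E|f(Z)|^2$. For $|x|>c$ we have $\operatorname{div}f(x)=p-(p-1)c/|x|\ge1$. So the gross errors contribute at least $c^2\mathrm E|\sum_J\omega(x_j)|^2+2\lambda$. Note also that $\lambda\mathrm E|f(Z)|^2=o(\lambda^2/c^4)$.

It remains to remove the set $\{L<\frac12\}$ from the last term. We have $Q(L<\frac12)\le P_0(L<\frac12)=O(c^{-q})$ for all $q$. Apply Hölder's inequality, to $\Lambda$ under $Q$ and to $W$ under $P_0$. This shows that the set contributes $o(\lambda^2/c^4)$. ∎

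### A.3 The risk of $T[\Psi]$

Let $V=(V_i)_{i\notin J}$ and $N=n-K>n/2$. Let $\bar V$ be the mean of $V$, and put $e=V-\bar V$. Shifts act on every point of a tuple. Put
$$
F(v,x)=\sum_Jx_j-\Psi(v,x),
$$
and let $\operatorname{div}F(v,x)$ be the divergence of $a\mapsto F(v,x+a)$ at $a=0$. For fixed $K$ and $x$, set
$$
\mathcal R_K(x)=\mathrm E|F(V,x)|^2-2\,\mathrm E\operatorname{div}F(e,x).
$$

**Lemma A.3.** *Let $\lambda c\le\ell'\le\sqrt n$ and $\lambda\le\ell\le\ell'\sqrt n$. Assume that $F$ has Lipschitz constant $n^{O(1)}$, and that $\mathrm E\sup_x\mathrm E(|F(V,x)|^2\mid K)=O(\ell'^2)$. Assume further that for $|a|,|a'|\le1/c$ and all $x,x'$,*
$$
|F(V-a,x)-F(V-a',x')|\le\Xi\,(1+\sqrt n|a|+\sqrt n|a'|)^2\big(|a-a'|+\max_j|x_j-x'_j|\big),
$$
*where $\Xi=\Xi(V,K)$ and $\|\Xi\|_q=O(\ell)$ for all $q$. Then, uniformly on the neighborhood,*
$$
n^2\mathrm E|T[\Psi]|^2=(n+\lambda)p+\mathrm E\,\mathcal R_K(x-\bar V)+O(\ell\ell'/\sqrt n).
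$$

*Proof.* We first show that
$$
\|T_0-\bar V\|_q=O(\lambda c/n)\quad\text{for all }q.\tag{A.4}
$$
It suffices to treat one coordinate. Let $N_c=\#\{i\notin J:|V_i|>c-1/c\}$, so that $\|N_c\|_q=O(m)$. Put
$$
z_*=\frac2N\Big(Kc+\Big|\sum_{i\notin J}f(V_i)\Big|+|\bar V|N_c\Big).
$$
Then $\|z_*\|_q=O(\lambda c/n)$. The event $\{|\bar V|\le\frac1{2c},\ N_c\le\frac N2,\ z_*<\frac1{2c}\}$ fails with probability $O(n^{-q})$ for every $q$. On this event, for $z_*<z\le\frac1{2c}$,
$$
\sum_i\psi_c(Y_i-\bar V-z)\le Kc-Nz+\Big|\sum_{i\notin J}f(V_i)\Big|+(|\bar V|+z)N_c<0 .
$$
The same argument applies on the other side, so $|T_0-\bar V|\le z_*$. Off this event we use $|T_0|\le c+\max_{i\notin J}|V_i|$, which holds because $K<n/2$. This proves (A.4).

If $T_0$ is replaced by $\bar V$, then $nT[\Psi]$ becomes $nV̄+F(e,x-\bar V)$, whose $L_2$-norm is $O(\sqrt n)$. By (A.4) and the assumptions, the replacement causes an error of $L_2$-norm $O(\ell\lambda c/n)$. Shifts larger than $1/c$ occur with probability $O(n^{-q})$ and are covered by the global Lipschitz bound.

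Given $(J,x)$, the mean $\bar V\sim\mathcal N(0,I_p/N)$ is independent of $e$. Stein's identity gives
$$
\mathrm E|n\bar V+F(e,x-\bar V)|^2=\frac{n^2p}N+\mathrm E|F(e,x-\bar V)|^2-\frac{2n}N\,\mathrm E\operatorname{div}F(e,x-\bar V).
$$
Here $\mathrm E\,n^2/N=n+\lambda+O(\mu/n)$, and replacing $n/N$ by $1$ in the last term costs $O(\lambda\ell/n)$. Finally, for a fixed second argument, replacing $e$ by $V$ changes $F$ by $O(\ell/\sqrt n)$ in $L_2$. ∎

Except for general members of $\mathcal M$, we apply the lemma with $\ell=\lambda^2c^{O(1)}$ and $\ell'=\lambda c$. By (A.1), the remainder is then $o(\lambda^2/c^4)$.

For a one-step M-estimator with odd scores $\psi$,
$$
\mathcal R_K(x)=N\,\mathrm E|Z-\psi(Z)|^2+\Big|\sum_J\psi(x_j)\Big|^2-2\sum_J\operatorname{div}\psi(x_j).\tag{A.5}
$$
For $\psi=\psi_c$ we may take $\Xi=N_c+K$. The supremum of (A.5) is approached when all $x_j$ tend to infinity in one direction. Hence
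$$
R_n(S)=\rho_n+2(p-1)\lambda+o(\lambda^2/c^4).\tag{A.6}
$$

### A.4 A radial profile for the gross errors

Let $\beta=(\mu-\lambda)/\lambda\ge0$ and $\gamma_\beta(u)=(1+\beta)\int_0^{u_+}ve^{-\beta(u-v)}dv$. For $u>0$,
$$
\gamma_\beta'+\beta\gamma_\beta=(1+\beta)u,\qquad \gamma_\beta'(u)=(1+\beta)\int_0^ue^{-\beta v}dv .
$$
So $\gamma_\beta'$ is increasing and concave. Consequently,
$$
\gamma_\beta'\le1+u,\qquad \tfrac12u\gamma_\beta'\le\gamma_\beta\le\tfrac12(1+\beta)u^2,\qquad \gamma_\beta\ge\tfrac12\ \text{ on }[1,\infty).
$$
Let $g(z)$ be the multiple of $\gamma_\beta(c(z-c))$ for which $\mathrm Eg(|Z|)=1$. The normalizing factor is of order $n/m$. Thus
$$
g+g'/c\le C\frac nm(1+u)^2\,1_{\{u>0\}},\qquad \lambda g'(z)+(\mu-\lambda)c\,g(z)=n\alpha\,(z-c)_+\tag{A.7}
$$
for a constant $\alpha$.

Integration by parts gives $\mathrm Eg'(|Z|)=\mathrm Eg(|Z|)\big(|Z|-\frac{p-1}{|Z|}\big)=c+O(1/c)$. Taking expectations in (A.7) and using (2.2), we obtain
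$$
\alpha=1+O(\lambda^{-1}c^{-2}).
$$

Under the density $g(|x|)\varphi(x)$, the ratio $g'/g\le2c/u$ has mean $O(c)$. Its $L_{5/2}$-norm is $O(c(1+\beta)^{2/5})=O(c\lambda^{2/5})$. For independent radii with this law, the Marcinkiewicz–Zygmund inequality therefore gives
$$
\Big\|\sum_J(g'/g)(|x_j|)\Big\|_{5/2}=O(\lambda c).\tag{A.8}
$$

### A.5 Proof of Theorem 3.1

The statement on $R_n(S)$ is (A.6). Since $c^4\sim4\log^2(n/\lambda^2)$, it remains to show that
$$
\rho_n-R_n^*=\tfrac{16}3\lambda^2/c^4+o(1+\lambda^2/c^4).
$$

**Lower bound for $R_n^*$.** Choose a fair sign $\pm$, and then draw the gross errors independently from the density $2g(\pm x)\varphi(x)$. Put
$$
y_\pm(x)=\frac\lambda n\big(2g(\pm x)-1\big),\qquad w=\frac f{\lambda c},\qquad z_+=\frac{y_+'-fy_+}c-\frac\lambda n,\qquad z_-(x)=z_+(-x).
$$
These functions are centered. For $z_+$, this follows from $\mathrm E(y_+'-fy_+)=\frac\lambda n\mathrm E\,2g(Z)\psi_c(Z)=\lambda c/n$. By (A.3) and (A.7), all of them are $1/c$-small.

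Write $[h_1,\dots,h_j]$ for the sum of $\prod_ah_a(Y_{i_a})$ over distinct $i_1,\dots,i_j$. This bracket is symmetric and multilinear. Let $y^{(j)}$ denote $j$ repetitions of $y$. Then
$$
L=\tfrac12(L_++L_-),\qquad L_\pm=\sum_{j\ge0}\frac{\pi_j}{j!}[y_\pm^{(j)}].
$$
Lemma A.1 gives $\|L-1\|_q=O(1/c)$. Moreover, $\Lambda$ is the conditional expectation of $\pm\sum_J(g'/g)(|x_j|)$ given $Y$. By (A.8), Lemma A.2(b) applies. Its second term is zero because all gross errors have the same sign.

To compute $M$, we use
$$
(D-W)[y^{(j)}]=j[y'-fy,y^{(j-1)}]-[f,y^{(j)}],\qquad [1,y^{(j)}]=(n-j)[y^{(j)}].
$$
This gives $M=\frac12(M_++M_-)$, where
$$
\frac{M_\pm}{\lambda c}=\sum_{j\ge0}\frac1{j!}\Big\{\pm\pi_{j+1}\Big(1-\frac jn\Big)[y_\pm^{(j)}]\pm\frac{\pi_{j+1}}\lambda[z_\pm,y_\pm^{(j)}]-\pi_j[w,y_\pm^{(j)}]\Big\}.
$$
We sort $M/(\lambda c)$ by the number of entries in a bracket, called the degree. All error bounds below hold in every $L_q(P_0)$, by Lemma A.1. Put $s=(y_++y_-)/2$ and $d=(y_+-y_-)/2$.

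*Degree 0.* These terms cancel.

*Degree 1.* Since $\pi_2(1-1/n)=(\mu-\lambda)/\lambda^2$, this part is $[h]$ with
$$
h=\frac{\mu-\lambda}{\lambda^2}\,d+\frac{z_+-z_-}{2\lambda}-w=(\alpha-1)w-ws .
$$
The second equality is the differential equation in (A.7). Thus $\lambda c^2h$ is $1/c$-small, and $[h]=O(\lambda^{-1}c^{-3})$. The first equality then shows that $\lambda(w-d)$ is $1/c$-small.

*Degree at least 4.* These terms are $O(c^{-4})$.

*Degrees 2 and 3.* By (A.2), at a cost of $O(\lambda^{-1}c^{-2})$ we may drop the terms containing $z_\pm$, replace $w$ by $d$, and replace all $\pi_j$ and $1-j/n$ by $1$. Substitute $y_\pm=s\pm d$. Degree 2 becomes $[s,d]-[d,s]=0$. Degree 3 becomes
$$
\tfrac12[s,s,d]+\tfrac16[d,d,d]-\tfrac12[d,s,s]-\tfrac12[d,d,d]=-\tfrac13[d,d,d].
$$

Changing $d$ back to $w$, we have shown that
$$
M=-\frac{\lambda c}3[w,w,w]+O\Big(\frac1c+\frac\lambda{c^3}\Big).
$$
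Now
$$
\mathrm E_0[w,w,w]^2=6n(n-1)(n-2)(\mathrm Ew^2)^3\sim48\,(\mu/\lambda^2)^3c^{-6}.
$$
So $\mathrm E_0M^2=\frac{16}3\lambda^2/c^4+o(1+\lambda^2/c^4)$. On $\{L\ge\frac12\}$ we have $1/L\le1+2|L-1|$. By Hölder's inequality, $\mathrm E_0M^2|L-1|=o(1+\lambda^2/c^4)$. Lemma A.2(b) now gives the lower bound.

**Upper bound for $R_n^*$.** By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity. In the first case (A.6) suffices. So let $\lambda\to\infty$.

Fix a smooth $\chi\ge0$ that vanishes on $(-\infty,0]$ and is eventually constant. Put
$$
A=\sup\chi,\qquad a=\int_0^\infty u\chi(u)e^{-u}du,\qquad b=\int_0^\infty\chi(u)^2e^{-u}du .
$$
Let $h(x)=\chi(c(|x|-c))$ and $\sigma_n^2=n\mathrm Eh(Z)^2/(\lambda c)^2$, so that $\sigma_n^2\to b$. For $z\in\mathbb R^n$ define
$$
\xi=\frac1{\lambda c}\sum_i\operatorname{sign}(z_i)h(z_i),\qquad \eta=\frac1{\lambda c}\sum_i\big(h(z_i)-\mathrm Eh(Z)\big),
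$$
$$
\Psi=\sum_if(z_i)+G,\qquad G=\frac\lambda{c^2}\Big\{-\frac{\xi^3-3\sigma_n^2\xi}3+\frac{A\,\xi\eta}c-\frac{(a^2+Aa)\,\xi}{c^2}\Big\}.\tag{A.9}
$$

For the shifts in Lemma A.3, $\xi$ and $\eta$ have Lipschitz constant $C(N_c+K)/\lambda$. Its norms are $O(\lambda c^2)=o(\sqrt n)$. The unshifted $\xi$ and $\eta$ have bounded moments, uniformly in $x$. So the lemma applies with $\ell=\lambda^2c^2$.

Fix $K$ and $x$. Let $W_0,\xi_0,\eta_0$ be the parts of $W,\xi,\eta$ that come from $V$. Write
$$
\xi=\xi_0+v/c,\qquad\eta=\eta_0+v'/c,\qquad\sum_J\psi_c(x_j)=\lambda c\,\vartheta .
$$
Then $F=\lambda c\vartheta-W_0-G$, with $|\vartheta|\le K/\lambda$ and $|v|,|v'|\le AK/\lambda$. The remainders below are uniform in $x$, up to a factor $(1+K/\lambda)^C$.

We use the following facts about the centered variables $W_0/\lambda,\xi_0,\eta_0$.

- Moments of odd total degree in $(W_0,\xi_0)$ vanish by symmetry.
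- Joint cumulants of order $j\ge3$ are $O((\lambda c)^{2-j})$.
- $\mathrm EW_0\xi_0/\lambda=a+o(1)$ and $\mathrm E\xi_0^2=\sigma_n^2(1-K/n)$.

Since $\lambda\to\infty$, they yield
$$
\begin{aligned}
\mathrm EG&=\lambda c^{-5}\{-v^3/3+Avv'-(a^2+Aa)v+o(1)\},\\
\mathrm EW_0G&=\lambda^2c^{-4}\{a(-v^2+Av'-a^2-Aa)+o(1)\},\\
\mathrm EG^2&=\lambda^2c^{-4}\{2b^3/3+o(1)\}.
\end{aligned}
$$

Next we bound the divergence term. The derivatives of $\xi$ and $\eta$ under a common shift of $x$ are nonrandom and $O(K/\lambda)$. We also have $\mathrm E(\xi^2-\sigma_n^2)=O(c^{-2})$ and $\mathrm E\xi,\mathrm E\eta=O(1/c)$. These bounds persist with $e$ in place of $V$, since that changes $\xi$ and $\eta$ by $O(\lambda c^2/\sqrt n)$ in $L_2$. Hence $\mathrm E\operatorname{div}G(e,x)=O(\lambda/c^4)=o(\lambda^2/c^4)$.

As $\psi_c'\ge0$, we obtain
$$
\mathcal R_K(x)\le n\mathrm Ef(Z)^2+\lambda^2c^2\vartheta^2-\lambda^2c^{-4}\{P(\vartheta,v,v')+o(1)\},
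$$
where
$$
P=2\vartheta\{-v^3/3+Avv'-(a^2+Aa)v\}-2a(-v^2+Av'-a^2-Aa)-\tfrac23b^3 .
$$

The values of $K$ with $|K/\lambda-1|>\lambda^{-1/4}$ have probability $o(1)$. They contribute $o(\lambda^2/c^4)$ to the expectation of the last term. For the remaining $K$ there are two cases.

If $|\vartheta|\le K/\lambda-1/c$, then $\lambda^2c^2\vartheta^2\le K^2c^2-\lambda^2c/2$. This reduction outweighs the last term.

Otherwise we may assume by symmetry that $\vartheta>K/\lambda-1/c$. Then at most $\lambda/c$ of the $x_j$ are negative. So $\vartheta=1+o(1)$ and $v'=v+o(1)$. Since $v\le2A$,
$$
P(1,v,v)=\tfrac43a^3-\tfrac23b^3+2(v-a)^2\Big(A-\frac{v-a}3\Big)\ge\tfrac43a^3-\tfrac23b^3 .
$$

Thus $R_n^*\le\rho_n-(\frac43a^3-\frac23b^3-o(1))\lambda^2/c^4$. Finally let $\chi\to u_+$ in $L_2(e^{-u}du)$. Then $a,b\to2$, and the constant tends to $16/3$. ∎

### A.6 Proof of Corollary 3.2

For $\nu\asymp\mu$, let $c(\nu)$ solve $n\mathrm E(|Z|-c(\nu))_+=\nu c(\nu)$. Differentiation gives $c'(\nu)=-(1+o(1))/(\nu c(\nu))$, so $c(\nu)=c+O(1/c)$. The proof of (A.6) therefore applies to this clipping height. It gives the risk $n+\lambda+H(\nu)+o(\lambda^2/c^4)$, where
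$$
H(\nu)=n\mathrm E(|Z|-c(\nu))_+^2+\mu c(\nu)^2 .
$$
Since $H'(\nu)=2(\mu-\nu)c(\nu)c'(\nu)$,
$$
H(\nu)-H(\mu)=(2+o(1))\{\nu-\mu-\mu\log(\nu/\mu)\}.
$$
Up to exponentially small terms, $nr^2=\lambda^2$ and $\mu=\lambda^2+\lambda-\lambda^2/n$. For $c_1$ we have $\nu=\mu+O(\lambda^3/n)$, and the difference is $o(1)$. For $c_0$ we have $\nu=nr^2$, and the difference is $d(\lambda)+o(1)$. ∎

### A.7 Proof of Proposition 4.1

The claim on $S$ is (A.6).

**Upper bound for $\tilde S$.** We have $|f(x)|\le|x-\tilde\psi(x)|\le(1+1/c)|f(x)|$. So the first term of (A.5) is $n\mathrm E|f(Z)|^2+o(1)$.

For $|x|=ce^v$ with $v>0$,
$$
\operatorname{div}\tilde\psi=(p-1-1/c)e^{-(1+1/c)v},\qquad c-|\tilde\psi|=c(1-e^{-v/c})\ge\tfrac12(1-e^{-2v}).
$$
For $|x|<c$ the divergence is $p$. In both cases,
$$
-2\operatorname{div}\tilde\psi\le-2(p-1)+4(p-1)(c-|\tilde\psi|)+2/c .
$$
Put $B=\sum_J\tilde\psi(x_j)$ and $\sigma=k^2c^2-|B|^2$. Then $\sigma\ge kc\sum_J(c-|\tilde\psi(x_j)|)$. For large $n$, it follows that
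$$
|B|^2-2\sum_J\operatorname{div}\tilde\psi(x_j)\le k^2c^2-2k(p-1)-\sigma/2+o(1).\tag{A.10}
$$
Lemma A.3 now gives $R_n(\tilde S)\le\rho_n+o(1)$.

**Lower bound in $\mathcal M$.** The expected number of ideal observations modified by a member of $\mathcal M$ is at most $n^{1/4+o(1)}$. So Lemma A.3 applies with $\ell=n^{0.3}$ and $\ell'=n^{0.15}$.

Place all gross errors at one point, drawn from $g(|x|)\varphi(x)$. Subtracting $\bar V$ changes this law by $O(c/\sqrt n)$ in total variation. By (A.5), $R_n\ge(n+k)p+\mathcal J(\psi_n)-o(1)$, where
$$
\mathcal J(\psi)=N\mathrm E|Z-\psi|^2+\mathrm E\,g\,(k^2|\psi|^2-2k\operatorname{div}\psi).
$$
Here $-\mathrm Eg\operatorname{div}\psi=\mathrm E\langle g'\omega-gZ,\psi\rangle$. Expanding around $\psi_c$ and using (A.7), we get
$$
\mathcal J(\psi_c+\delta)\ge\mathcal J(\psi_c)+2\mathrm E\langle\zeta,\delta\rangle+N\mathrm E|\delta|^2\ge\mathcal J(\psi_c)-\mathrm E|\zeta|^2/N,
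$$
where $\zeta=(\alpha n-N-kg)f$. We have $\mathrm E|\zeta|^2/N=O(c^{-4})$ and $\mathcal J(\psi_c)\ge N\mathrm E|f|^2+k^2c^2-2k(p-1)$. Hence $R_n\ge\rho_n-o(1)$. ∎

### A.8 Proof of Theorem 4.2(a)

By Proposition 4.1, only the lower bound is needed. We apply Lemma A.2(b). Since $M=(DL-W)-W(L-1)$, its term containing $M$ vanishes in the limit once $\|DL-W\|_2\to0$.

**The case $k=1$.** Draw the gross error from $g(|x|)\varphi(x)$. Then $L=\frac1n\sum_ig(|Y_i|)$, and (A.7) gives $DL=\alpha W$. The hypotheses of Lemma A.2(b) follow from Lemma A.1 and (A.8).

**The case $p=2$, $k\ge2$.** Put $\delta=c^{-3/2}$. Let $\kappa(\vartheta)\propto(1-\vartheta^2/\delta^2)_+^4$ be a density with respect to the uniform law on the circle. Choose a uniform direction $v$. Given $v$, draw the gross errors independently from $g_v\varphi$, where
$$
g_v(x)=g(|x|)\,\kappa(\angle(x,v)).
$$
Then $c^2(k^2-\mathrm E|\sum_J\omega(x_j)|^2)=O(c^2\delta^2)=o(1)$.

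Since $m\delta\asymp c^{1/2}$, the functions $\frac kn(g_v-1)$ are $c^{-1/4}$-small. Lemma A.1 and Minkowski's inequality give $\|L-1\|_q=O(c^{-1/4})$. The tangential part of $\nabla\log g_v$ has $L_{5/2}$-norm $O(1/(c\delta))$ under $g_v\varphi$. Together with (A.8), this gives the required bound on $\Lambda$.

Now $DL$ is a centered U-statistic with kernel
$$
H=\int\sum_{i\le k}\nabla g_v(x_i)\prod_{l\ne i}g_v(x_l)\,dv .
$$
Let $H_j$ be its conditional expectation given $j$ arguments. Put $\bar c=\mathrm E|Z|g(|Z|)=c+O(1/c)$. Let $a=1-O(\delta^2)$ be the mean cosine under $\kappa$. Then $\mathrm E\nabla g_v(Z)=\bar cav$, and by (A.7),
$$
\frac knH_1=\frac1n\{kg'+k(k-1)\bar ca^2g\}\,\omega=\alpha f+O(1/c)\,\frac{g\,\omega}n .
$$
So the linear term of the Hoeffding decomposition of $DL$ is $W+o(1)$ in $L_2$.

For the higher terms we use $|\nabla g_v|+cg_v\le Cc\,\hat g_v$, where
$$
\hat g_v=\frac n{m\delta}(1+u)^2\,1_{\{u>0,\ |\angle(x,v)|\le\delta\}} .
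$$
We have $\mathrm E\hat g_v=O(1)$ and $\mathrm E\hat g_v^2=O(n/(m\delta))$. Also, $\hat g_v\hat g_{v'}=0$ unless $|\angle(v,v')|\le2\delta$. So the term of order $j\ge2$ has variance at most
$$
Cn^{-j}\mathrm E|H_j|^2\le Cc^2\delta(m\delta)^{-j}=O(c^{-1/2}).
$$
Hence $\|DL-W\|_2\to0$. ∎

### A.9 Proof of Theorem 4.2(b) and (c)

Let $p\ge3$ and $k\ge2$. Define $s$ by $nP(|Z|>s)=s^{p-1}$, so that $s^2=2\log n-\log\log n+O(1)$. Put
$$
t=1\quad(p=3),\qquad t=(p-3)\log s+(k-1)\log\log s\quad(p\ge4).
$$
In both cases $s^{p-1}t^{k-1}e^{-t}\asymp s^2$. By (2.3), it suffices to prove three statements:

1. $R_n^*\ge np+k^2s^2+2kt-O(1)$ for $p\ge3$.
2. $R_n^*\le np+k^2s^2+2kt+O(1)$ for $p\ge4$.
3. $\liminf(\rho_n-R_n^*)>0$ for $p=3$.

Let $y(x)=s(|x|-s)$. The variable $y(Z)$ is independent of the uniform direction $\omega(Z)$. For every unit vector $v$ and fixed $b>0$,
$$
nP(y(Z)\in dy)\le Cs^{p-1}e^{-y}dy,\qquad \mathrm E\,e^{-bs|\omega(Z)-v|}\asymp s^{1-p}.\tag{A.11}
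$$
The first bound is sharp up to a constant on $0\le y\le s$.

**Step 1: the lower bound.** Let $\bar\omega(x)=x/\max\{1,|x|\}$, $y_j=y(x_j)$ and $y^-=\max\{-y,0\}$. Draw the gross errors from the density proportional to $H(x)\prod_j\varphi(x_j)$, where
$$
H(x_1,\dots,x_k)=\exp\Big\{-3\sum_jy_j^--3\Big(t-\sum_jy_j\Big)_+-s\sum_{j<l}|\bar\omega(x_j)-\bar\omega(x_l)|\Big\}.
$$
Then $L=\sum_{|A|=k}H(Y_A)/\mathcal N$, with $\mathcal N=\binom nk\mathrm E_0H$. Restricting the integral to $y_j\ge0$ and $t\le\sum_jy_j\le t+1$ shows that
$$
\mathcal N\ge C^{-1}s^{p-1}t^{k-1}e^{-t}\ge s^2/C .
$$

If $i\in A\cap A'$, then
$$
H(Y_{A'})\le\prod_{l\in A'\setminus A}\exp\{-3y(Y_l)^--s|\bar\omega(Y_l)-\bar\omega(Y_i)|\}.
$$
By (A.11), each factor has conditional expectation $O(1/n)$ given $Y_A$. The region $|Y_l|<1$ contributes at most $e^{-3s(s-1)}\le n^{-5}$ to it. Therefore
$$
\sum_{A\cap A'\ne\emptyset}\mathrm E_0H(Y_A)H(Y_{A'})\le C\mathcal N,\qquad\text{and so}\qquad\mathrm E_0(L-1)^2=O(s^{-2}).
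$$

The function $\log H$ is $Cs$-Lipschitz, so $|\Lambda|\le Cs$. By symmetry $\mathrm E_0DH=0$, and the same overlap bound gives $\mathrm E_0|DL|^2=O(1)$. Hence
$$
\mathrm E_Q|\Lambda|^2\le2\mathrm E_0|DL|^2+Cs^2P_0(L<\tfrac12)=O(1).
$$

It remains to bound $\mathrm E|\sum_jx_j|^2$ from below. With probability $1-O(n^{-4})$, all $|x_j|\ge1$. Condition on this event. Then radii and directions are independent, and $\mathrm E\langle\omega(x_j),\omega(x_l)\rangle\ge1-C/s^2$.

The $k$-fold convolution of $e^{-3y^-}$, evaluated at $z$, is at most $C(1+z_+)^{k-1}$. Hence
$$
\mathrm E\Big(t-\sum_jy_j\Big)_+\le\frac C{t^{k-1}e^{-t}}\int_{-\infty}^t(t-z)e^{-3(t-z)}e^{-z}(1+z_+)^{k-1}dz=O(1).
$$
It follows that
$$
\mathrm E\Big|\sum_jx_j\Big|^2\ge\Big(1-\frac C{s^2}\Big)\Big(ks+\frac{t-C}s\Big)^2\ge k^2s^2+2kt-O(1).
$$
Lemma A.2(a) now proves statement 1.

**Step 2: an estimator for $p\ge4$.** For $z\in(\mathbb R^p)^n$, let $y_i$ be $y(z_i)$ truncated to $[0,t]$. For $1\le|A|\le k$, let $\delta_A$ be the diameter of $\{\psi_s(z_i):i\in A\}$. Define
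$$
E_A=\Big(\sum_Ay_i-t-\delta_A\Big)_+,\qquad d_i=\min\Big\{(y_i-t/k)_+,\ \max_{A\ni i}E_A\Big\},
$$
$$
\Psi(z)=\sum_if_{s+t/s}(z_i)+\frac1s\sum_id_i\,\omega(z_i).\tag{A.12}
$$
Removing a point with $y_l=0$ does not decrease $E_A$. So only sets of points with $y_l>0$ matter.

Each term $d_i\omega(z_i)/s$ is $C$-Lipschitz in the maximum norm, and it vanishes for $|z_i|\le s$. Thus Lemma A.3 applies with $\ell=c^{p-1}$, given the bound on $\mathrm E|F|^2$ proved below. Write
$$
F=B-W_0-G_0-G_1,
$$
where:

- $B=\sum_J\{\psi_{s+t/s}(x_j)-d_j\omega(x_j)/s\}$;
- $W_0=\sum_{i\notin J}f_{s+t/s}(V_i)$;
- $G_0$ is the second term of (A.12), computed from $V$ alone;
- $G_1$ is the further correction of the ideal observations caused by the gross errors.

By symmetry, $W_0$ and $G_0$ are centered. By (A.11), $\mathrm E|W_0|^2\le Cs^{p-3}e^{-t}=O(1)$.

*The term $B$.* Let $J'=\{j\in J:y_j>0\}$ and $\delta=\delta_{J'}$, with $\delta=0$ if $J'$ is empty. Either $y_j-d_j\le t/k$ for all $j\in J$, or $d_j\ge E_{J'}$ for some $j\in J'$. In both cases $\sum_J(y_j-d_j)\le t+\delta$. This sum is also at most $kt=o(s)$.

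For $b_j\ge0$ and unit vectors $\omega_j$,
$$
\Big|\sum_jb_j\omega_j\Big|^2=\Big(\sum_jb_j\Big)^2-\sum_{j<l}b_jb_l|\omega_j-\omega_l|^2 .\tag{A.13}
$$
The $j$-th summand of $B$ has length at most $s+(y_j-d_j)/s$. For $j\in J'$ its length is at least $s$. Hence
$$
|B|^2\le k^2s^2+2k(t+\delta)+1-\delta^2\le k^2s^2+2kt+k^2+1 .
$$
Moreover, $B$ is within $kt/s$ of a nonrandom vector.

*The term $G_0$.* Deleting observation $i$ changes $G_0$ by at most $\frac ks\sum_{A\ni i}E_A$. The inequality of Efron and Stein (1981) therefore gives
$$
\mathrm E|G_0|^2\le\frac C{s^2}\sum_{A\cap A'\ne\emptyset}\mathrm E\,E_AE_{A'},
$$
where only sets of points with $y_l>0$ are counted.

For an upper bound we may drop the truncation of the $y_l$ at $t$. Put $\zeta=\sum_Ay_l-t$ and fix $i\in A\cap A'$. Then
$$
E_AE_{A'}\le C\,1_{\{\zeta>0\}}\exp\Big\{\frac\zeta2+\frac14\sum_{A'\setminus A}y_l-\frac s{4k}\sum_{A\cup A'}|\omega(V_l)-\omega(V_i)|\Big\}.
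$$
We integrate this with (A.11). For each point other than $i$, the angular integral cancels the factor $s^{p-1}$. The radial integrals over $A'\setminus A$ are bounded. Those over $A$ give $O(t^{k-1}e^{-t})$. The sum is thus $O(s^{p-1}t^{k-1}e^{-t})=O(s^2)$, and $\mathrm E|G_0|^2=O(1)$.

*The term $G_1$ and the divergence.* The gross errors affect $d_i$ for $i\notin J$ only if $y_i>t/k$ and $s|\omega(V_i)-\omega(x_j)|<kt$ for some $j\in J$. The number $N_1$ of such indices is binomial with mean $O(t^{p-1}e^{-t/k})$. Since $|G_1|\le N_1t/s$, we get $s\,\mathrm E|G_1|\to0$ and $\mathrm E|G_1|^2\to0$.

Also $|\operatorname{div}F|\le C(1+N_1)$. The bound on $\mathrm EN_1$ holds for $e$ as well, because each $e_i$ has density at most $C\varphi$.

Together these bounds give $\sup_x\mathcal R_k(x)\le k^2s^2+2kt+O(1)$. This proves statement 2.

**Step 3: a strict gain for $p=3$.** Let $\iota(z)=\min\{1,z_+\}$ and
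$$
q(x,z)=\iota\big(2+u(x)\big)\,\iota\big(2+u(z)\big)\,\iota\big(2-c|\omega(x)-\omega(z)|\big)\,\frac{\omega(x)+\omega(z)}2 .
$$
This kernel is $Cc$-Lipschitz. Since $p=3$,
$$
\sup_xP(q(x,Z)\ne0)\le C\frac mn\,c^{-2}=O(1/n).
$$
The function $q_1(x)=\mathrm Eq(x,Z)$ is odd. It is $O(1/n)$ and has Lipschitz constant $O(c/n)$. The kernel $\tilde q(x,z)=q(x,z)-q_1(x)-q_1(z)$ satisfies $\mathrm E\tilde q(x,Z)=0$ for every $x$.

For a small constant $\gamma>0$, take
$$
\Psi(z)=\sum_i\big(z_i-\tilde\psi(z_i)\big)+G,\qquad G=\frac\gamma c\sum_{i<l}\tilde q(z_i,z_l).
$$
Only points with $u>-2$ enter $\Psi$, so Lemma A.3 applies with $\ell=c^{O(1)}$. Split $G=G_{(0)}+G_{(1)}+G_{(2)}$ according to the number of ideal observations in a pair.

- $G_{(2)}$ is centered and orthogonal to all functions of a single observation. Its variance is $O(\gamma^2m/c^2)=O(\gamma^2)$.
- $G_{(1)}$ is centered, with variance $O(c^{-2})$. Its expected divergence is zero at $V$. At $e$ it is $o(1)$, because $e_i$ has density $\varphi(z)\{1+O((1+|z|^2)/n)\}$ and $q(x,z)$ vanishes for $u(z)\le-2$.
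- $G_{(0)}$ is nonrandom, with $|G_{(0)}|=O(\gamma/c)$ and $\operatorname{div}G_{(0)}=O(\gamma)$.

With $B$ and $\sigma$ as in (A.10), it follows that
$$
(n+k)p+\mathcal R_k(x)\le\rho_n-\sigma/2-2\langle B,G_{(0)}\rangle+2\operatorname{div}G_{(0)}+C\gamma^2+o(1).
$$

If $\sigma\ge\frac12$, the right side is at most $\rho_n-\frac14+C\gamma+o(1)$.

If $\sigma<\frac12$, then (A.13) shows that all $u(x_j)>-1$ and all $|\omega(x_j)-\omega(x_l)|<1/c$. So the three cutoffs in $q(x_j,x_l)$ equal $1$ near $x$. Therefore $\operatorname{div}G_{(0)}=o(1)$ and $\langle B,G_{(0)}\rangle=\gamma k\binom k2+o(1)$. The right side is then at most $\rho_n-4\gamma+C\gamma^2+o(1)$.

For sufficiently small fixed $\gamma$, we conclude that $R_n^*\le\rho_n-\gamma+o(1)$. This proves statement 3. ∎

### A.10 Proof of Corollary 5.1

The laws constructed in A.5, A.8 and Step 1 of A.9 satisfy $\|L-1\|_2\to0$, which gives (i). Lemma A.2 bounds the minimax risk for known $Q$. Comparing those bounds with the upper bounds on $R_n^*$ gives (ii). ∎
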